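\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of the large deviation principle\\
for subcritical INAR$(\infty)$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yao's large deviation principle for a subcritical
INAR$(\infty)$ process started from an empty history. The proof splits the
process into independent clans and uses only Chernoff's inequality and
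Cram\'er's lower bound for i.i.d.\ sums. Apart from subcriticality, it requires
only a finite, nonzero immigration mean. The same decomposition gives the strong
law of large numbers and, under Yao's variance and decay conditions, the central
limit theorem. Under the corresponding conditions for moderate deviations, with
positive limiting variance, we show that the moderate deviation principle holds
at all scales if and only if the immigration and the total offspring number have
an exponential moment.
\end{abstract}

\section{Introduction}

Integer-valued autoregressive (INAR) processes describe time series of counts in
which past events trigger new ones. The model of order $p$ goes back to
\cite{AA}. The model of infinite order is studied in \cite{Kirchner}, where it is
related to the Hawkes process. Started from an empty history, the INAR$(\infty)$
process is defined by
\begin{equation}\label{eq:model}
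X_n=\varepsilon_n+\sum_{k=1}^{n-1}\sum_{l=1}^{X_{n-k}}\xi^{(n,k)}_l,\qquad n\ge1.
\end{equation}
Here the $\varepsilon_n$ and the $\xi_l^{(n,k)}$ are mutually independent with
values in $\{0,1,2,\dots\}$, each $\varepsilon_n$ has the law of $\varepsilon$, and
each $\xi^{(n,k)}_l$ has the law of $\xi_k$. Our standing hypothesis is
\begin{equation}\label{eq:standing}
0<\E[\varepsilon]<\infty,\qquad m:=\sum_{k=1}^\infty\E[\xi_k]<1,
\end{equation}
and we write $S_n:=X_1+\dots+X_n$ and $\mu:=\E[\varepsilon]/(1-m)$. The trivial
case $\varepsilon\equiv0$ is also excluded in \cite[Remark 3.1]{Yao}.

Large and moderate deviations of $S_n$ are obtained in \cite{YWC} for INAR(1)
processes and in \cite{Wang} for discrete-time Hawkes processes. Nonlinear
discrete-time Hawkes processes with bounded rates are treated in \cite{CW}. For
the general model \eqref{eq:model}, Yao \cite{Yao} states a large deviation
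principle, a moderate deviation principle, a law of large numbers and a central
limit theorem. The large deviation argument there expresses $\E[e^{\theta S_n}]$
through a nonlinear recursion with unbounded memory and passes to the limit in
that recursion. It then differentiates the implicitly defined limit, in order to
check the essential smoothness required by the G\"artner--Ellis theorem.

Our main purpose is to prove this large deviation principle
\cite[Theorem 2.1]{Yao} without any of these steps. Call the immigrants of a given
time, together with all their descendants, a \emph{clan}. The clans are i.i.d.\ and
finite, and $S_n$ differs from the total size of the first $n$ clans only because
some of them are unfinished at time $n$. We never estimate this difference. For the
upper bound, Chernoff's inequality and monotone convergence suffice. For the lower
bound, we group the clans into blocks of fixed length and require every clan to
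finish within $r$ time units. The cost per block of this requirement vanishes as
$r\to\infty$, and what remains is an i.i.d.\ sum. The proof needs only
\eqref{eq:standing}. In particular, it covers the cases allowed by the statement in
\cite{Yao} in which essential smoothness fails (Remark~\ref{rem:smooth}).

The other three limit theorems follow quickly from the same decomposition. One of
them needs a correction. The moderate deviation principle is false under the
hypotheses of \cite[Theorem 2.7]{Yao} alone, and we prove it under an additional
condition that is both necessary and sufficient.

Several ingredients are known. The branching representation is due to \cite{HO}
for Hawkes processes and is used in \cite{Kirchner} for INAR$(\infty)$ processes.
The work closest in method is \cite{BT}, which derives large deviations for Poisson
cluster processes from the law of a complete cluster, under a light-tail
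assumption. The fixed point equation for the total progeny of a Galton--Watson tree
is classical \cite{Harris}, and \cite{MP} applies Cram\'er's theorem to i.i.d.\
total progenies. The use of blocks is borrowed from the subadditive approach to
Cram\'er's theorem; see \cite{BZ} and \cite[Section 6.1]{DZ}. What we add is the
deadline $r$ inside the block event, which removes any need for assumptions on the
tails of the size or the duration of a clan.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them.
The proof of the large deviation principle is entirely contained in
Section~\ref{sec:pfLDP}.

\section{Main Results}\label{sec:main}

We first fix the terminology and record the two textbook results on deviations
that we use.

\medskip\noindent\textbf{Large deviation principles.}
Let $a_n\to\infty$, and let $I:\R\to[0,\infty]$ be lower semicontinuous. Real random
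variables $U_n$ satisfy the large deviation principle (LDP) with speed $a_n$ and
rate function $I$ if, for all Borel sets $A$,
\[
-\inf_{A^o}I\le\liminf_{n\to\infty}\frac1{a_n}\log\PP(U_n\in A)
\le\limsup_{n\to\infty}\frac1{a_n}\log\PP(U_n\in A)\le-\inf_{\overline A}I.
\]
Cram\'er's lower bound \cite[Theorem 2.2.3]{DZ} says that if $T_b$ is a sum of $b$
independent copies of an arbitrary real random variable $Y$, then for all $x\in\R$
and $\delta>0$,
\begin{equation}\label{eq:cramer}
\liminf_{b\to\infty}\frac1b\log\PP\bigl(|T_b/b-x|<\delta\bigr)
\ge-\sup_{\theta\in\R}\bigl\{\theta x-\log\E[e^{\theta Y}]\bigr\}.
\end{equation}

\noindent\textbf{Moderate deviation principles.}
A \emph{moderate scale} is a positive sequence $c(n)$ with $c(n)/\sqrt n\to\infty$
and $c(n)/n\to0$. The moderate deviation principle (MDP) at this scale is the LDP
for $(S_n-n\mu)/c(n)$ with speed $c^2(n)/n$. For the MDP only, we use the following
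case of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}. If
$a_n^{-1}\log\E[e^{a_n\theta U_n}]\to\sigma^2\theta^2/2$ for all $\theta\in\R$, with
$0<\sigma^2<\infty$, then $U_n$ satisfies the LDP with speed $a_n$ and rate function
$x^2/(2\sigma^2)$.

\medskip
The conditions below are needed only for the MDP and the central limit theorem.
Given \eqref{eq:standing}, the first four are those of \cite{Yao}, with the same
labels.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(a)] $v:=\sum_{k\ge1}\Var[\xi_k]<\infty$;
\item[(b1)] $\E[\xi_k]=O(k^{-3/2})$;
\item[(b2)] $\E[\xi_k]=O(k^{-a})$ for some $a>3/2$;
\item[(c)] $\Var[\varepsilon]<\infty$;
\item[(d)] $\E[e^{t\varepsilon}]<\infty$ and $\sum_{k\ge1}\log\E[e^{t\xi_k}]<\infty$
for some $t>0$.
\end{itemize}
\end{assumption}

Under (a) and (c) we put
\begin{equation}\label{eq:sigma}
\sigma^2:=\frac{v\,\E[\varepsilon]+(1-m)\Var[\varepsilon]}{(1-m)^3}.
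\end{equation}

\subsection{Large deviations for INAR$(\infty)$ processes}

Define
\[
F(y):=y-\sum_{k=1}^\infty\log\E[e^{y\xi_k}]\in[-\infty,\infty),\qquad
\theta_c:=\sup_{y\in\R}F(y)\in[0,\infty].
\]
For $\theta\in\R$, let $f_\infty(\theta)$ be the smallest real solution of
$F(y)=\theta$. If there is no solution, we set $f_\infty(\theta)=\infty$ and
$\E[e^{f_\infty(\theta)\varepsilon}]=\infty$.

\begin{theorem}\label{thm:LDP}
Under \eqref{eq:standing}, $S_n/n$ satisfies the LDP with speed $n$ and rate function
\begin{equation}\label{eq:I}
I(x)=\sup_{\theta\le\theta_c}\bigl\{\theta x-\log\E[e^{f_\infty(\theta)\varepsilon}]\bigr\}.
\end{equation}
\end{theorem}

\begin{remark}
The proof shows that a smallest solution exists for every $\theta<\theta_c$, and
also for $\theta=\theta_c$ when $F$ attains its supremum. Thus
Theorem~\ref{thm:LDP} contains \cite[Theorem 2.1]{Yao}, where $\theta_c$ is written
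as a maximum and (a) and (c) are assumed.
\end{remark}

\begin{remark}\label{rem:smooth}
Let $\PP(\varepsilon=j)$ be proportional to $j^{-4}$ for $j\ge1$, let $\xi_1$ be
Poisson with mean $1/2$, and let $\xi_k\equiv0$ for $k\ge2$. Then (a), (b1), (b2)
and (c) hold. However, $\lim_n n^{-1}\log\E[e^{\theta S_n}]$ is infinite for all
$\theta>0$, and by \eqref{eq:limit} below it has the finite left derivative $\mu$
at $0$. So it is not essentially smooth, and the G\"artner--Ellis argument does not
apply.
\end{remark}

The rate function can be written without $f_\infty$. This gives the two special
cases considered in \cite{Yao}; see also \cite{Wang,YWC}.

\begin{corollary}\label{cor:LDP}
Under \eqref{eq:standing},
\begin{equation}\label{eq:Ipsi}
I(x)=\sup_{\psi:\,F(\psi)>-\infty}\bigl\{xF(\psi)-\log\E[e^{\psi\varepsilon}]\bigr\}.
\end{equation}
For the INAR(1) process, this holds with $F(\psi)=\psi-\log\E[e^{\psi\xi_1}]$. For
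the discrete-time linear Hawkes process, where $\varepsilon$ and all the $\xi_k$ are
Poisson and $\alpha_0:=\E[\varepsilon]$, we have $I(x)=\infty$ for $x<0$ and, with
$0\log0=0$,
\[
I(x)=x\log\frac{x}{\alpha_0+mx}-x+\alpha_0+mx,\qquad x\ge0.
\]
\end{corollary}

\subsection{Moderate deviations for INAR$(\infty)$ processes}

\begin{theorem}\label{thm:MDP}
Suppose that \eqref{eq:standing} and Assumption~\ref{ass} (a), (b1), (c) hold, and
that $\sigma^2>0$. Then the MDP with rate function $J(x)=x^2/(2\sigma^2)$ holds at
every moderate scale if and only if (d) holds.
\end{theorem}

\begin{remark}
Condition (d) is automatic in the Poisson case. It is missing from
\cite[Theorem 2.7]{Yao}, and the example in Remark~\ref{rem:smooth} shows directly
that it cannot be omitted. In that example
$\PP(S_n-n\mu\ge n^{3/4})\ge\PP(\varepsilon\ge n\mu+n^{3/4})$, and the right side is
of order $n^{-3}$. The MDP would make the left side $\exp(-(J(1)+o(1))\sqrt n)$.
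\end{remark}

\subsection{Law of large numbers for INAR$(\infty)$ processes}

\begin{theorem}\label{thm:LLN}
Under \eqref{eq:standing}, $S_n/n\to\mu$ almost surely.
\end{theorem}

This is \cite[Theorem 2.13]{Yao} without the variance assumptions.

\subsection{Central limit theorem for INAR$(\infty)$ processes}

\begin{theorem}\label{thm:CLT}
Under \eqref{eq:standing} and Assumption~\ref{ass} (a), (b2), (c),
$(S_n-n\mu)/\sqrt n$ converges in distribution to $N(0,\sigma^2)$.
\end{theorem}

This is \cite[Theorem 2.18]{Yao}.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of large deviations}\label{sec:pfLDP}

We realize \eqref{eq:model} as a population. At each time $i\ge1$, $\varepsilon_i$
immigrants are born. Each individual carries its own independent copy of the
sequence $(\xi_k)_{k\ge1}$, taken with independent coordinates, and has $\xi_k$
children at age $k$. The children born at time $n$ are counted by the $k$-th
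coordinates of the individuals born at time $n-k$, for $1\le k<n$. None of these
coordinates is used before time $n$. Hence the numbers of births at times
$1,2,\dots$ have the joint law of \eqref{eq:model}, and we take them to be
$X_1,X_2,\dots$.

If birth times are ignored, an individual and its descendants form a Galton--Watson
tree with offspring variable $\eta:=\sum_k\xi_k$. Note that $\E[\eta]=m$ and
$F(y)=y-\log\E[e^{y\eta}]$. Let $Z_0=1,Z_1,Z_2,\dots$ be the generation sizes of this
tree and let $W:=\sum_gZ_g$. Then $\E[W]=\sum_gm^g=1/(1-m)$.

Clan $i$ consists of the immigrants born at time $i$ and their descendants. Let
$Y_i$ be its size, and let $Y_i(r)$ be the number of its members born before time
$i+r$. The clans are i.i.d.\ up to a time shift, and we write $Y$ and $Y(r)$ for a
generic clan. Since $Y$ is a sum of $\varepsilon$ independent copies of $W$, we have
$\E[Y]=\mu<\infty$. So, almost surely, $Y(r)$ increases to $Y$ and equals $Y$ for all
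large $r$. Finally,
\begin{equation}\label{eq:clans}
S_n=\sum_{i=1}^nY_i(n+1-i)\le T_n:=\sum_{i=1}^nY_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:LDP}]
\emph{The rate function.} Fix $\theta\in\R$ and let
$h:=\log\E[e^{\theta W}]\in(-\infty,\infty]$. The variable $W-1$ is a sum of $\eta$
independent copies of $W$. So if $h<\infty$, then $e^h=e^\theta\E[e^{h\eta}]$, that
is, $F(h)=\theta$. Conversely, suppose that $F(y)\ge\theta$, and put
$M_g:=\exp(\theta(Z_0+\dots+Z_{g-1})+yZ_g)$. Then
\[
\E[M_{g+1}]=\E\bigl[M_ge^{(\theta-F(y))Z_g}\bigr]\le\E[M_g]\le\dots\le M_0=e^y.
\]
Since $M_g=e^{\theta W}$ for all large $g$, Fatou's lemma gives $h\le y$. These two
facts show that $h=f_\infty(\theta)$, and that $h$ is finite exactly when
$F(y)\ge\theta$ for some $y$. Conditioning on $\varepsilon$, we get
\begin{equation}\label{eq:Gamma}
\Gamma(\theta):=\log\E[e^{\theta Y}]=\log\E[e^{f_\infty(\theta)\varepsilon}],
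\end{equation}
which is infinite for $\theta>\theta_c$. Therefore
$I(x)=\sup_{\theta\in\R}\{\theta x-\Gamma(\theta)\}$. In particular, $I$ is
nonnegative and lower semicontinuous.

\smallskip
\emph{Upper bound.} We have $\E[e^{\theta Y(r)}]\to\E[e^{\theta Y}]$ by monotone
convergence if $\theta\ge0$, and by bounded convergence if $\theta<0$. So, by
\eqref{eq:clans},
\begin{equation}\label{eq:limit}
\frac1n\log\E[e^{\theta S_n}]=\frac1n\sum_{r=1}^n\log\E[e^{\theta Y(r)}]
\longrightarrow\Gamma(\theta),\qquad\theta\in\R.
\end{equation}
For $x\ge\mu$, Chernoff's inequality now gives
\[
\limsup_{n\to\infty}\frac1n\log\PP(S_n\ge nx)
\le-\sup_{\theta\ge0}\{\theta x-\Gamma(\theta)\}=-I(x).
\]
The equality holds because $\Gamma(\theta)\ge\theta\mu$ by Jensen's inequality, so
that $\theta x-\Gamma(\theta)\le0$ for $\theta<0$. Using $\theta\le0$, we get the
same bound for $\PP(S_n\le nx)$ when $x\le\mu$. A closed set is covered by at most
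two such half-lines whose endpoints belong to the set, and the upper bound follows.

\smallskip
\emph{Lower bound.} Fix $x\in\R$, $\delta>0$ and integers $b,r\ge1$. Divide the clans
into consecutive blocks of $b$. Call a block \emph{good} if the average size of its
clans lies in $(x-\delta,x+\delta)$ and each of its clans satisfies $Y_i(r)=Y_i$. The
blocks are good independently, with a common probability $p_{b,r}$, and
\begin{equation}\label{eq:p}
p_{b,r}\uparrow\PP(|T_b/b-x|<\delta)\qquad\text{as }r\to\infty.
\end{equation}
For $n\ge r+b$, let $q:=\lfloor(n-r)/b\rfloor$. With probability $p_{b,r}^q$, the first
$q$ blocks are good, and then clans $1,\dots,qb$ are counted in full in $S_n$. There
are fewer than $r+b$ clans with $qb<i\le n$. They are independent of these blocks,
and by Markov's inequality their total size is at most $2(r+b)\mu$ with probability
at least $1/2$. When both events occur,
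\[
|S_n-nx|\le n\delta+(r+b)(|x|+2\mu).
\]
Hence $\PP(|S_n/n-x|<2\delta)\ge\frac12p_{b,r}^q$ for all large $n$, and so
\[
\liminf_{n\to\infty}\frac1n\log\PP(|S_n/n-x|<2\delta)\ge\frac1b\log p_{b,r}.
\]
Let $r\to\infty$ and then $b\to\infty$. By \eqref{eq:p} and \eqref{eq:cramer}, the
left side is at least $-I(x)$. Since $x$ and $\delta$ are arbitrary, this proves the
lower bound for open sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LDP}]
If $f_\infty(\theta)<\infty$, the term of \eqref{eq:I} at $\theta$ equals the term of
\eqref{eq:Ipsi} at $\psi=f_\infty(\theta)$. Conversely, if $\theta:=F(\psi)$ is
finite, then $f_\infty(\theta)\le\psi$, so the term at $\theta$ is at least the term
at $\psi$. This proves \eqref{eq:Ipsi}. In the Poisson case the term at $\psi$ is
$x\psi-(\alpha_0+mx)(e^\psi-1)$. For $x>0$ it is maximal at
$e^\psi=x/(\alpha_0+mx)$, and for $x\le0$ its supremum is its limit as
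$\psi\to-\infty$.
\end{proof}

\subsection{Proof of moderate deviations}

Put $d_n:=n\mu-\E[S_n]$. Lemmas~\ref{lem:var} and~\ref{lem:mean} below show that
$\Var[Y]=\sigma^2$ and $d_n=O(\sqrt n)$ under the hypotheses of
Theorem~\ref{thm:MDP}.

\begin{proof}[Proof of Theorem~\ref{thm:MDP}]
Suppose that (d) holds for some $t>0$. Then $F(y)=(1-m)y+o(y)$ as $y\downarrow0$, so
$\theta_0:=F(y)>0$ for some $y\in(0,t]$. Since $f_\infty(\theta_0)\le y$,
\eqref{eq:Gamma} gives $\E[e^{\theta_0Y}]<\infty$. The centered variables
$V_r:=Y(r)-\E[Y(r)]$ satisfy $|V_r|\le Y+\mu$ for every $r$. The inequality
$|e^u-1-u-u^2/2|\le|u|^3e^{|u|}$ therefore yields
\[
\log\E[e^{sV_r}]=\tfrac12s^2\Var[Y(r)]+O(|s|^3)\qquad\text{as }s\to0,
\text{ uniformly in }r.
\]
Also $\Var[Y(r)]\to\sigma^2$ by dominated convergence. Fix $\theta\in\R$ and a
moderate scale $c(n)$, and take $s=\theta c(n)/n$. By \eqref{eq:clans},
\[
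\frac{n}{c^2(n)}\log\E\bigl[e^{s(S_n-n\mu)}\bigr]
=\frac{\theta^2}{2n}\sum_{r=1}^n\Var[Y(r)]+O\Bigl(\frac{c(n)}n\Bigr)
-\frac{\theta d_n}{c(n)}\longrightarrow\frac{\sigma^2\theta^2}2 .
\]
The G\"artner--Ellis theorem gives the MDP.

Now suppose that (d) fails. If $\Gamma(\theta)$ were finite for some $\theta>0$, then
$t:=f_\infty(\theta)=\log\E[e^{\theta W}]$ would be positive and finite, with
$F(t)=\theta$ and $\E[e^{t\varepsilon}]<\infty$, and (d) would hold. Hence
$\Gamma=\infty$ on $(0,\infty)$. Since $\Gamma(\theta)\ge\theta\mu$, it follows that
$I=0$ on $[\mu,\infty)$. By the lower bound in Theorem~\ref{thm:LDP}, there are
integers $n_1<n_2<\cdots$ with $n_j\ge j^4$ such that
\[
\log\PP(S_n-n\mu>n/j)\ge-n/j^3\qquad\text{for all }n\ge n_j.
\]
Set $c(n):=n/j$ for $n_j\le n<n_{j+1}$. Then $n^{3/4}\le c(n)=o(n)$, so $c(n)$ is a
moderate scale. For $n_j\le n<n_{j+1}$,
\[
\frac{n}{c^2(n)}\log\PP\Bigl(\frac{S_n-n\mu}{c(n)}\ge1\Bigr)\ge-\frac1j.
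\]
The left side thus tends to $0$, whereas the MDP would bound its upper limit by
$-J(1)<0$.
\end{proof}

\subsection{Proof of law of large numbers}

\begin{proof}[Proof of Theorem~\ref{thm:LLN}]
By \eqref{eq:clans}, $\sum_{i=1}^{n-r}Y_i(r)\le S_n\le T_n$ for $n>r$. The strong law
for i.i.d.\ sums shows that, almost surely, all limit points of $S_n/n$ lie between
$\E[Y(r)]$ and $\mu$. It remains to note that $\E[Y(r)]\uparrow\mu$ as $r\to\infty$.
\end{proof}

\subsection{Proof of central limit theorem}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
The difference $T_n-S_n$ has mean $d_n$, which is $o(\sqrt n)$ by
Lemma~\ref{lem:mean}. By \eqref{eq:clans}, Lemma~\ref{lem:var} and dominated
convergence,
\[
\Var[T_n-S_n]\le\sum_{r=1}^n\E\bigl[(Y-Y(r))^2\bigr]=o(n).
\]
So $(T_n-S_n)/\sqrt n\to0$ in $L^2$, and the result follows from the central limit
theorem for the i.i.d.\ sum $T_n$.
\end{proof}

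\subsection{Technical lemmas}

The first lemma is a standard computation for branching processes.

\begin{lemma}\label{lem:var}
Under \eqref{eq:standing}, (a) and (c), we have $\Var[Y]=\sigma^2$.
\end{lemma}

\begin{proof}
Let $W_g:=Z_0+\dots+Z_g$. Since $W_{g+1}-1$ is a sum of $\eta$ independent copies of
$W_g$, and $\Var[\eta]=v$,
\[
\Var[W_{g+1}]=m\Var[W_g]+v\,(\E[W_g])^2 .
\]
By induction, $\Var[W_g]\le v/(1-m)^3$. Monotone convergence then gives
$\E[W^2]<\infty$, and letting $g\to\infty$ in the display gives $\Var[W]=v/(1-m)^3$.
Finally, $\Var[Y]=\E[\varepsilon]\Var[W]+\Var[\varepsilon](\E[W])^2$, which is
\eqref{eq:sigma}.
\end{proof}

A bound of the next kind appears in \cite[Proposition 2.3]{CW} for discrete-time
Hawkes processes.

\begin{lemma}\label{lem:mean}
Under \eqref{eq:standing},
\[
0\le d_n\le\frac{\mu}{1-m}\sum_{k=1}^\infty\min(k,n)\,\E[\xi_k].
\]
In particular, $d_n=O(\sqrt n)$ under (b1), and $d_n=o(\sqrt n)$ under (b2).
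\end{lemma}

\begin{proof}
Set $S_j:=0$ for $j\le0$. By \eqref{eq:clans}, $\E[S_n]=\sum_{r=1}^n\E[Y(r)]$. Hence
$d_n\ge0$ and $\E[S_n-S_{n-k}]\le\mu\min(k,n)$. Taking expectations in
\eqref{eq:model} and summing over time gives
$\E[S_n]=n(1-m)\mu+\sum_k\E[\xi_k]\E[S_{n-k}]$, that is,
\[
(1-m)d_n=\sum_{k=1}^\infty\E[\xi_k]\,\E[S_n-S_{n-k}].
\]
This proves the bound. Under (b1), use $\sum_k\min(k,n)k^{-3/2}\le4\sqrt n$. Under
(b2), we have $\sum_k\sqrt k\,\E[\xi_k]<\infty$. Since
$\min(k,n)/\sqrt n\le\sqrt k$, dominated convergence gives $d_n/\sqrt n\to0$.
\end{proof}

\end{document}
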